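# An optimal non-parametric test for individual-level effects in multivariate paired data

Claude

*Autonomous unpublished manuscript*

## Abstract

In a paired design, each subject is measured under two conditions, and the scientific question is whether the conditions differ for any subject. Existing non-parametric tests address equality of the marginals or within-pair exchangeability. Both can hold when every subject is affected. We study the hypothesis of no individual-level effect itself, under which the two measurements are conditionally i.i.d. given the subject. We construct a test that is valid at every sample size, with no regularity assumption on the null distribution. For $n$ pairs of $d$-dimensional measurements with an $s$-Hölder joint density bounded away from zero, it detects total variation departures of order $n^{-s/(2s+d)}$, and no test has a better rate. This is also the optimal rate for testing exchangeability. It is polynomially faster than the rate at which the density can be estimated, even when the null hypothesis is known to hold. The method also gives a finite-sample lower confidence bound for the average individual effect. The proofs rest on a new dimension-free inequality for copositive kernels.

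## 1. Introduction

Paired designs let each subject serve as his or her own control. For multivariate responses, Zhang, Chen and Zhou (2020) proposed a graph-based test calibrated by swapping observations within pairs, and Ye, Qiu and Zhang (2026) proposed a kernel test for equality of the marginals. Zhang, Chen and Zhou argue that exchangeability is the more relevant hypothesis, because gains for some subjects and losses for others can cancel in the marginals. Their argument raises two questions. Which individual-level effects can paired data reveal, and how small can those effects be?

To formulate them, let each subject have a random pair $(Q_1,Q_2)$ of response distributions on $\mathcal X=[0,1]^d$. Given the subject, $X\sim Q_1$ and $Y\sim Q_2$ are independent. We observe $n$ independent pairs $Z_i=(X_i,Y_i)$ with law $P=\mathrm E(Q_1\otimes Q_2)$. The *average individual effect* is
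$$\tau=\mathrm E\|Q_1-Q_2\|,$$
where $\|\cdot\|$ is the total variation norm, equal to the $L^1$ norm for densities. We wish to test
$$H_0:\ \tau=0. \tag{1}$$
This implies exchangeability,
$$(X,Y)\overset{d}{=}(Y,X), \tag{2}$$
but the converse fails. The simplest example of cancelling effects satisfies (2), so no within-pair permutation test can detect it (Appendix A).

The laws compatible with (1) form the set
$$\mathcal N=\Big\{\int Q\otimes Q\;\pi(dQ)\Big\},$$
where $\pi$ ranges over distributions on the probability measures on $\mathcal X$. These are the laws that Shaked (1977) called positive dependent by mixture. Konstantopoulos and Yuan (2019) give criteria for the related extendibility problem. We measure departures from (1) by
$$\Delta(P)=\inf_{P_0\in\mathcal N}\|P-P_0\|.$$

The closest earlier work is by Bădescu and O'Donnell (2019). For responses with $k$ categories, they showed that detecting $\Delta(P)\ge\varepsilon$ takes between order $k/\varepsilon^2$ and order $k^2/\varepsilon^2$ pairs, the upper bound coming from estimating $P$. They also proved that estimating a member of $\mathcal N$ needs order $k^2/\varepsilon^2$ pairs, and offered this as evidence for the upper bound. For $s$-Hölder densities, the two bounds correspond to the rates $n^{-s/(2s+d)}$ and $n^{-s/(2s+2d)}$.

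Experience with other inequality constraints also suggests the slower rate. In white noise, testing positivity, monotonicity or convexity is essentially as hard as estimation (Juditsky and Nemirovski, 2002). We show that for (1) the faster rate is correct. Our contributions are as follows.

1. **The minimax rate.** For every $s>0$ and $d\ge1$, the optimal separation from (1) over Hölder densities bounded away from zero is of order $n^{-s/(2s+d)}$, with no logarithmic factor. Testing (1) instead of (2) costs only a constant.
2. **Finite-sample inference.** The rate is attained by a test that is valid on all of $\mathcal N$. It comes with a lower confidence bound for $\tau$ that can be made free of tuning parameters without loss of rate.
3. **A stability inequality.** Spectrally small errors move a distribution away from $\mathcal N$ by only the square of their size. This is what separates testing from estimation here.

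Section 2 gives the inequality and the test. Section 3 states the optimality results. Section 4 discusses adaptation, estimation and limitations, and Section 5 concludes.

## 2. A new non-parametric test based on a copositive kernel

We write $\bar z=(y,x)$ for $z=(x,y)$ and identify densities with their measures. For a function $F$ on $\mathcal X^2$, $\|F\|_{\rm op}$ is the norm of its integral operator on $L^2(\mathcal X)$, and $\|F\|_\infty$ is its pointwise supremum norm.

A symmetric continuous function $C$ on $\mathcal X^2$ is *copositive* if $\iint C\,dM\,dM\ge0$ for every finite measure $M\ge0$. The set $\mathcal N$ is convex and weakly compact, because it is a continuous affine image of the compact set of mixing distributions.

We use the minimax theorem of Sion (1958) in the following form. For a function that is affine and continuous in each of two arguments ranging over convex sets, one of them compact, infimum and supremum may be interchanged.

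**Proposition 1.**

(a) *$\Delta(P)\le\tau$, and $\Delta(P)=0$ if and only if $P\in\mathcal N$.*

(b) *If $C$ is copositive and $C\ge-1$, then $-\int C\,dP\le\tau$.*

(c) *If $P$ is exchangeable, then*
$$\tfrac12\Delta(P)\le\sup\Big\{-\int C\,dP:\ C\text{ copositive},\ |C|\le1\Big\}\le\Delta(P).$$

**Remark 1.** If $\Delta(P)=0$, a model without effects produces the same data, so nothing can be detected. Otherwise a continuous function separates $P$ from $\mathcal N$, and its sample mean gives a consistent test. Thus $\Delta(P)>0$ characterizes the detectable effects.

**Proof.** Part (a) follows by comparing $P$ with $\mathrm E(Q_1\otimes Q_1)$ and from closedness of $\mathcal N$.

For (b), let $t=\|Q_1-Q_2\|$ and $M=Q_1\wedge Q_2$. The measure $Q_1\otimes Q_2-M\otimes M$ is nonnegative and has mass $1-(1-t/2)^2\le t$. Hence $\iint C\,dQ_1\,dQ_2\ge-t$. Now take expectations.

In (c), the upper bound holds because $\int C\,dP_0\ge0$ on $\mathcal N$. For the lower bound, the minimax theorem gives
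$$\Delta(P)=\sup_u\Big\{\int u\,dP-m(u)\Big\},\qquad m(u)=\max_{P_0\in\mathcal N}\int u\,dP_0,$$
over symmetric continuous $u$ with $|u|\le1$. The kernel $C=\{m(u)-u\}/2$ is copositive and bounded by one. ∎

### 2.1 A stability inequality for copositive kernels

Let $Q$ be a probability measure on $\mathcal X$. Let $\lambda$ be a measurable function bounded between two positive constants, and put $d\nu=dQ/\lambda$. For bounded, symmetric, measurable $F$, define
$$\|F\|_\nu=\max\Big\{\|F\|_{L^2(\nu)\to L^2(\nu)},\ \sup_y\|F(\cdot,y)\|_{L^2(\nu)}\Big\}.$$

**Theorem 1.** *For every copositive $C$ with $|C|\le1$,*
$$\Big|\iint CF\,dQ\,dQ\Big|\le\|F\|_\nu\Big(27\iint C\,dQ\,dQ+6\int\lambda\,dQ\Big).$$
*In particular, if $\|F\|_\nu\le1/27$, then*
$$\iint C(1+F)\,dQ\,dQ\ge-\int\lambda\,dQ. \tag{3}$$

**Remark 2.** Inequality (3) says that $(1+F)\,Q\otimes Q$ nearly satisfies all the constraints defining $\mathcal N$. The question is related to realizing a point process with a prescribed pair correlation (Kuna, Lebowitz and Speer, 2007). We build a nonnegative random measure whose covariance equals $2F$ up to small terms and an error of smaller norm, and then absorb that error.

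**Proof.** Write
$$\langle C,F\rangle=\iint CF\,dQ\,dQ,\qquad a=\langle C,1\rangle,\qquad \eta=\int\lambda\,dQ=\int\lambda^2d\nu.$$
By symmetry of $F$ and $2\lambda(x)\lambda(y)\le\lambda(x)^2+\lambda(y)^2$,
$$\iint F^2\,dQ\,dQ\le\|F\|_\nu^2\,\eta. \tag{4}$$
Therefore $S=\sup\{|\langle C,F\rangle|:\|F\|_\nu\le1\}$ is finite. We must show that $S\le27a+6\eta$.

Let $N$ be a Poisson process with intensity $\nu$. For a bounded functional $\Phi$ of $N$, put $D_x\Phi=\Phi(N+\delta_x)-\Phi(N)$. The Mecke equation and the Poincaré inequality (Last and Penrose, 2017, Theorems 4.1 and 18.7) give, for bounded $f$,
$$\mathrm E\Big\{\Phi\int f\,d(N-\nu)\Big\}=\int f(x)\,\mathrm E(D_x\Phi)\,\nu(dx),\qquad \mathrm{Var}\,\Phi\le\mathrm E\int(D_x\Phi)^2\,\nu(dx). \tag{5}$$

Fix $F$ with $\|F\|_\nu\le1/3$, and define
$$U(y)=\int F(x,y)\,(N-\nu)(dx),\qquad b(y)=\mathrm E\cos U(y),\qquad v(y)=\frac{\sin U(y)-\mathrm E\sin U(y)}{b(y)}.$$
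We have $\mathrm EU(y)=0$ and $\mathrm EU(y)^2\le1/9$. Hence $b\ge17/18$, $|\mathrm E\sin U|\le1/18$ and $|v|\le2$. By Taylor's theorem,
$$D_xv(y)=\frac{F(x,y)\cos U(y)+\rho(x,y)}{b(y)},\qquad|\rho|\le F^2/2. \tag{6}$$
Thus $H(x,y)=\mathrm E\,D_xv(y)$ satisfies $|H-F|\le F^2$.

The random measure $M=\lambda N+(2+v)Q$ is nonnegative and has mean $3Q$. Its centred version is $\lambda(N-\nu)+vQ$. Let $G(x,y)=\mathrm E\{v(x)v(y)\}$. Copositivity, the first identity in (5), and (4) yield
$$\begin{aligned}0\le\mathrm E\iint C\,dM\,dM&=9a+\int C(x,x)\lambda(x)^2\,\nu(dx)+2\langle C,H\rangle+\langle C,G\rangle\\&\le9a+2\eta+2\langle C,F\rangle+S\|G\|_\nu.\end{aligned} \tag{7}$$

We next bound $\|G\|_\nu$. Let $\|f\|_{L^2(\nu)}=1$ and $\Phi=\int fv\,d\nu$. The symmetric kernel $F^2$ has row integrals at most $1/9$, so its operator norm on $L^2(\nu)$ is at most $1/9$ by Schur's test. By (6), for every realization of $N$,
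$$\Big\{\int(D_x\Phi)^2\,\nu(dx)\Big\}^{1/2}\le\frac{18}{17}\Big(\frac13+\frac1{18}\Big)=\frac7{17}.$$
The Poincaré inequality gives
$$\iint G(x,y)f(x)f(y)\,d\nu\,d\nu=\mathrm{Var}\,\Phi\le(7/17)^2.$$
Since $G$ is positive semidefinite, this bounds its operator norm.

Also $\mathrm{Var}\,v(y)\le(6/17)^2$, so
$$\Big|\int G(x,y)f(x)\,\nu(dx)\Big|=|\mathrm{Cov}(\Phi,v(y))|\le\frac7{17}\cdot\frac6{17}.$$
This bounds the row norms, and we conclude that $\|G\|_\nu\le1/3$.

Take the infimum in (7) over $\|F\|_\nu\le1/3$. We obtain $0\le9a+2\eta-2S/3+S/3$, as required. ∎

We apply Theorem 1 to piecewise polynomials. Fix $s>0$ and put
$$\ell=\lceil s\rceil-1,\qquad\varepsilon=\varepsilon_n=n^{-s/(2s+d)},\qquad h=1/\lceil n^{1/(2s+d)}\rceil,\qquad K=h^{-d}.$$
Then $2^{-s}\varepsilon\le h^s\le\varepsilon$ and $n\varepsilon^2\le K\le2^dn\varepsilon^2$. The symbol $\lesssim$ hides constants depending only on $d$ and on the tuning parameters $s,L,A$ of Section 2.2.

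Let $\mathcal H(s,B)$ consist of the functions on $\mathcal X^2$ whose derivatives of order at most $\ell$ are bounded by $B$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $B$ in the maximum norm.

Partition $\mathcal X$ into cubes $I_1,\dots,I_K$ of side $h$. Let $\mathcal V$ be the space of functions that are polynomials of degree at most $\ell$ on each cube. It has an orthonormal basis $\{\varphi_{ja}\}$ in which $\varphi_{ja}$ is supported on $I_j$, $|\varphi_{ja}|\lesssim\sqrt K$, and $a$ takes a bounded number of values.

Let $\Pi$, with kernel $\Pi(z,z')$, be the orthogonal projection onto $\mathcal V\otimes\mathcal V$. It commutes with swapping the two arguments of a function, and
$$\|\Pi g\|_\infty\lesssim\|g\|_\infty,\qquad\|\Pi g\|_{\rm op}\le\|g\|_{\rm op},\qquad\|\Pi g-g\|_\infty\lesssim Bh^s\ \text{ for }g\in\mathcal H(s,B). \tag{8}$$
The first bound follows from the bound on the basis. The second holds because $\Pi g$ is the compression of the operator $g$ to $\mathcal V$. The third follows from the first by Taylor expansion on each $I_j\times I_k$.

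Finally, let
$$\psi(x,y)=\min\{1,(2-|x-y|_\infty/h)_+\}.$$
This continuous function equals one on every $I_j\times I_j$, and $\int\psi\le4^d/K$.

**Corollary 1.** *Let $P_0\in\mathcal N$, let $F\in\mathcal V\otimes\mathcal V$ be symmetric, and let $C$ be copositive with $|C|\le1$. Then*
$$-\int C(1+F)\,dP_0\lesssim\|F\|_\infty^2+\|F\|_{\rm op}\,K\int\psi\,dP_0 .$$

**Proof.** Both sides are affine in $P_0$, so we may take $P_0=Q\otimes Q$. We may also assume $F\ne0$. For a constant $B$, set
$$\lambda(x)=B\{\|F\|_\infty^2+\|F\|_{\rm op}KQ(I_j)\},\qquad x\in I_j.$$
Then $\nu(\mathcal X)\le1/(B\|F\|_\infty^2)$, so every row of $F$ has $L^2(\nu)$ norm at most $B^{-1/2}$.

Also $\nu(I_j)\le1/(B\|F\|_{\rm op}K)$. By the Cauchy–Schwarz inequality,
$$\sum_{j,a}\Big(\int\varphi_{ja}f\,d\nu\Big)^2\lesssim\frac{\|f\|_{L^2(\nu)}^2}{B\|F\|_{\rm op}}.$$
The coefficient matrix of $F$ has norm $\|F\|_{\rm op}$, so $\|F\|_{L^2(\nu)\to L^2(\nu)}\lesssim1/B$. For a sufficiently large constant $B$ we have $\|F\|_\nu\le1/27$. Apply (3), noting that $\sum_jQ(I_j)^2\le\iint\psi\,dQ\,dQ$. ∎

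### 2.2 The test and its finite-sample validity

Fix $\alpha\in(0,1)$ and tuning parameters $s>0$, $L\ge2$ and $A>0$. Let $\mathcal F(s,L)$ be the set of probability densities $p\in\mathcal H(s,L)$ with $p\ge1/L$. Let $\mathcal F^+$ be the set of its symmetric members.

**Step 1: a test of exchangeability.** Put $w(z,z')=\Pi(z,z')-\Pi(z,\bar z')$ and compute
$$T=\sum_{i<j}w(Z_i,Z_j),\qquad V_T=\sum_{i<j}w(Z_i,Z_j)^2.$$
Here $T$ is a weighted edge count on the graph that joins pairs lying in the same cell or in mirror-image cells.

For the remaining steps, swap each pair independently with probability $1/2$. Form three disjoint subsamples of size $m=\lfloor n/3\rfloor$.

**Step 2: a pilot estimate.** Define $\Pi_0$ like $\Pi$, with side $h_0=1/\lceil n^{1/(2s+2d)}\rceil$. Let $\tilde p$ be the average of $\Pi_0(\cdot,Z_i)$ over the first subsample. Choose $\hat p\in\mathcal F^+$ minimizing $\|\hat p-\tilde p\|_\infty$ to within $1/n$.

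**Step 3: a copositive kernel.** Let $\hat R$ be the average of $\Pi(\cdot,Z_i)/\hat p(Z_i)$ over the second subsample. Define
$$\mathcal S=\{q\in\mathcal F^+:\ \|q-\hat p\|_\infty\le\sqrt\varepsilon,\ \ \|q/\hat p-\hat R\|_{\rm op}\le A\varepsilon\},$$
$$\mathcal C=\{C\text{ copositive}:\ -1\le C\le1+\varepsilon K\psi\}.$$
Choose $\hat C\in\mathcal C$ minimizing $\max_{q\in\mathcal S}\int Cq$ to within $\varepsilon$. If $\mathcal S$ is empty, take $\hat C=0$. For measurability, $\hat p$ and $\hat C$ are the first suitable elements of fixed countable sets that are dense in the supremum norm.

**Step 4: a confidence bound.** Let $\gamma=\varepsilon/\{2(1+\varepsilon^2K)\}$. Summing over the third subsample, put
$$\hat\tau=-\frac1m\sum_i\{\hat C(Z_i)+\gamma\hat C(Z_i)^2\}-\frac{\log(2/\alpha)}{m\gamma}.$$

We reject (1) if $T>\sqrt{2V_T/\alpha}$ or $\hat\tau>0$.

**Theorem 2.** *For every $n\ge3$, every choice of tuning parameters and every distribution of $(Q_1,Q_2)$,*
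$$\Pr(\hat\tau>\tau)\le\alpha/2.$$
*Under (1), the test rejects with probability at most $\alpha$.*

**Remark 3.** Since $\tau\le2\Pr(Q_1\ne Q_2)$, the statistic $\hat\tau/2$ is also a lower confidence bound for the proportion of affected subjects. Step 1 follows the usual quadratic approach to minimax testing (Ingster and Suslina, 2003; Kim, Balakrishnan and Wasserman, 2022). Step 4 obtains validity by sample splitting, as in Wasserman, Ramdas and Balakrishnan (2020).

**Proof.** Every $C\in\mathcal C$ satisfies $\gamma|C|\le1/2$, and $e^{t-t^2}\le1+t$ for $|t|\le1/2$. Condition on $\hat C$. Swapping does not change its values, so Proposition 1(b) gives
$$\mathrm E\exp\{-\gamma\hat C(Z_i)-\gamma^2\hat C(Z_i)^2\}\le1-\gamma\int\hat C\,dP\le e^{\gamma\tau}$$
on the third subsample. Markov's inequality for the product of these terms proves the first claim.

The kernel $w$ is symmetric and changes sign when either argument is swapped. Under (2), given the unordered pairs, $T$ therefore has mean zero and variance $V_T$. By Chebyshev's inequality, $\Pr(T>\sqrt{2V_T/\alpha})\le\alpha/2$. Since (1) implies (2), the second claim follows. ∎

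## 3. Performance of the proposed test

For a density $p$, write $p^\pm(z)=\{p(z)\pm p(\bar z)\}/2$. The distance from $p$ to the exchangeable laws is $\|p^-\|_1$.

**Theorem 3.** *Let $s>0$, $L\ge2$ and $\alpha,\beta\in(0,1)$. For every sufficiently large constant $A$, there are constants $c_1,c_2,c_3>0$ such that the following hold for all large $n$, uniformly over $p\in\mathcal F(s,L)$.*

(a) *With probability at least $1-\beta$,*
$$\hat\tau\ge c_1\Delta(p^+)-c_2\,n^{-s/(2s+d)}.$$

(b) *If $\|p^-\|_1\ge c_3\,n^{-s/(2s+d)}$, then $T>\sqrt{2V_T/\alpha}$ with probability at least $1-\beta$.*

(c) *If $\Delta(p)\ge2c_3\,n^{-s/(2s+d)}$, then the test rejects with probability at least $1-\beta$.*

**Theorem 4.** *Let $s>0$, $L\ge2$ and $\alpha+\beta<1$. There is $c_4>0$ with the following property. Every test that has level $\alpha$ at the uniform law on $\mathcal X^2$ has power below $1-\beta$ against*

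(a) *some exchangeable $p\in\mathcal F(s,L)$ with $\Delta(p)\ge c_4\,n^{-s/(2s+d)}$, and*

(b) *some $p\in\mathcal F(s,L)$ with $\|p^-\|_1\ge c_4\,n^{-s/(2s+d)}$.*

The proofs are in Appendices B and C. Together with Theorem 2, they give the main conclusion.

**Corollary 2.** *Against alternatives in $\mathcal F(s,L)$, the minimax separation rates in total variation for testing (1) and for testing (2) are both $n^{-s/(2s+d)}$. This holds whether or not the null distribution is required to lie in $\mathcal F(s,L)$.*

## 4. Discussion

### 4.1 Unknown smoothness

Compute $\hat\tau$ for each triple $(s,L,A)=(i/\log n,\,j+1,\,k)$ with integers $1\le i,j,k\le\log^2n$, replacing $\alpha$ by $\alpha/\log^6n$. Let $\hat\tau^*$ be the largest value.

**Corollary 3.** *For every model and every $n\ge3$, $\Pr(\hat\tau^*>\tau)\le\alpha/2$. For every $s$, $L$ and $\beta$, the conclusion of Theorem 3(a) holds for $\hat\tau^*$.*

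**Proof.** The first claim is Bonferroni's inequality. For large $n$, the grid contains some $s'\in(s-1/\log n,s]$ with the same $\ell$ as $s$. Then $\mathcal F(s,L)\subset\mathcal F(s',\lceil L\rceil)$, and the rate for $s'$ is at most $e$ times the rate for $s$. The grid also contains $\lceil L\rceil$ and a sufficiently large fixed integer $A$.

The bounds in Appendix B are uniform for $s'$ in a small left neighbourhood of $s$. The level enters only through (12), which remains $o(\varepsilon)$ at level $\alpha/\log^6n$. ∎

Against exchangeable alternatives, adaptation therefore has no cost in rate. In classical goodness-of-fit testing, an iterated logarithm is unavoidable (Spokoiny, 1996).

### 4.2 Comparison with estimation

A common way to test a composite hypothesis is to estimate the distribution under the null and then check the fit. Here no estimate reaches the accuracy $\varepsilon_n=n^{-1/(2+d/s)}$ at which our test operates.

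**Proposition 2.** *For large $n$, every estimator has worst-case expected $L^1$ error over $\mathcal N\cap\mathcal F(s,L)$ at least a constant multiple of*
$$n^{-1/\{2+d/s+d/(s+d)\}}.$$

The proof is in Appendix C. Our test avoids this obstacle because Corollary 1 needs accuracy $\varepsilon_n$ only in operator norm. In supremum norm, $\sqrt{\varepsilon_n}$ suffices.

### 4.3 Limitations

The power results concern fixed $d$ and densities bounded away from zero. We have not determined the rate when the density may vanish.

Step 3 is a convex problem, but membership in the copositive cone is NP-hard to decide in general (Dickinson and Gijben, 2014). We make no claim of polynomial running time, and the constants have not been optimized for practical use.

Interpreting a rejection as an individual-level effect requires conditional independence of the two measurements. Carry-over between conditions could also cause rejection.

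## 5. Conclusion

Paired data can reveal individual-level effects exactly when their law is not a mixture of i.i.d. pairs. Exchangeability tests detect only some of these effects. For smooth densities bounded away from zero, all of them can be detected at the rate available for exchangeability, by a test whose validity requires no smoothness.

## Appendix A. Examples separating hypotheses (1) and (2)

Let $Q_\pm$ have densities $1\pm\frac12\cos(2\pi x_1)$. Suppose that half of the subjects have $(Q_1,Q_2)=(Q_+,Q_-)$ and the others have $(Q_-,Q_+)$. Every subject is affected, and
$$p(x,y)=1-\tfrac14\cos(2\pi x_1)\cos(2\pi y_1).$$
This density is symmetric, so any within-pair permutation test rejects with probability at most its level. The copositive kernel $\cos(2\pi x_1)\cos(2\pi y_1)$ shows that $\Delta(p)\ge1/16$.

Checking for negative eigenvalues would detect this example, but it is not sufficient in general. There is a positive semidefinite $5\times5$ probability table $(w_{ij})$ that is not a mixture of i.i.d. pairs (Maxfield and Minc, 1962). Partition $\mathcal X$ into five boxes and take a smooth density $f_i$ inside each. The density
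$$t+(1-t)\sum_{i,j}w_{ij}f_i\otimes f_j$$
is smooth, positive and positive semidefinite. For small $t>0$ it lies outside $\mathcal N$, because its table of box probabilities tends to $(w_{ij})$ and the mixtures form a closed set.

## Appendix B. Proof of Theorem 3

### B.1 The set $\mathcal S$ contains the true density

After the random swaps, the observations have density $p^+\in\mathcal F^+$. In B.1–B.3 we write $p$ for $p^+$. All bounds are uniform in $p$.

By (8) for $\Pi_0$, the bias of $\tilde p$ is $O(h_0^s)=o(\sqrt\varepsilon)$. On each of the $h_0^{-2d}$ cells, $\tilde p-\mathrm E\tilde p$ is a combination of a bounded number of bounded functions. Each coefficient is a centred average of $m$ i.i.d. variables whose absolute values and variances are $\lesssim h_0^{-2d}$. Bernstein's inequality gives
$$\Pr(\|\tilde p-\mathrm E\tilde p\|_\infty>\sqrt\varepsilon/4)\lesssim h_0^{-2d}\exp(-c\,nh_0^{2d}\varepsilon)\to0,$$
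since $nh_0^{2d}\varepsilon\asymp n^{s/(s+d)-s/(2s+d)}$. Also $\|\hat p-p\|_\infty\le2\|\tilde p-p\|_\infty+1/n$. Hence $\|\hat p-p\|_\infty\le\sqrt\varepsilon$ with probability tending to one.

Now condition on $\hat p$. Since $\hat p\in\mathcal F^+$, the ratio $p/\hat p$ lies in a Hölder ball of constant radius. We have $\mathrm E\hat R=\Pi(p/\hat p)$, so (8) gives $\|\mathrm E\hat R-p/\hat p\|_{\rm op}\lesssim\varepsilon$.

In the basis $\varphi_{ja}\otimes\varphi_{kb}$, the coefficient matrix of $\hat R-\mathrm E\hat R$ splits into a bounded number of $K\times K$ blocks indexed by $(a,b)$. Each block has the form $m^{-1}\sum_i(\xi_i-\mathrm E\xi_i)$. The matrix $\xi_i$ has at most one nonzero entry. That entry is $O(K)$ and sits at the index of the cell containing $Z_i$.

By symmetrization, the expected norm of a block is $\lesssim m^{-1}\mathrm E\|\sum_ig_i\xi_i\|_{\rm op}$, with independent standard normal $g_i$. Given the data, this Gaussian matrix has independent entries with variances $\sigma_{jk}^2\lesssim K^2n_{jk}$, where $n_{jk}$ is the count in $I_j\times I_k$. Bandeira and van Handel (2016, Theorem 3.1) bound the expected norm of such a matrix by a universal constant times
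$$\max_j\Big(\sum_k\sigma_{jk}^2\Big)^{1/2}+\max_k\Big(\sum_j\sigma_{jk}^2\Big)^{1/2}+\max_{j,k}\sigma_{jk}\sqrt{\log K}.$$

The expected maximum of $J$ binomial variables with means at most $\mu$ is at most $2\mu+\log J$, by their moment generating functions. Here the row and column totals have means at most $Ln/K$, and the cell counts have means at most $Ln/K^2$. Since $\log^2K\le n/K$ for large $n$,
$$\mathrm E\|\hat R-\mathrm E\hat R\|_{\rm op}\lesssim\frac Kn\Big\{\sqrt{\frac nK+\log K}+\sqrt{\Big(\frac n{K^2}+\log K\Big)\log K}\Big\}\lesssim\sqrt{\frac Kn}\lesssim\varepsilon.$$
These constants do not involve $A$. By Markov's inequality, for sufficiently large $A$ and $n$,
$$\Pr(p\in\mathcal S)\ge1-\beta/2. \tag{9}$$

### B.2 One copositive kernel works for all of $\mathcal S$

Suppose that $p\in\mathcal S$, and take any $q\in\mathcal S$ and $P_0\in\mathcal N$. The symmetric function $g=(p-q)/\hat p$ lies in a Hölder ball of constant radius and satisfies $\|g\|_\infty\le2L\sqrt\varepsilon$ and $\|g\|_{\rm op}\le2A\varepsilon$. By (8), $F=\Pi g$ satisfies
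$$\|F\|_\infty^2+\|F\|_{\rm op}+\|F-g\|_\infty\lesssim\varepsilon.$$
Moreover,
$$p-q(1+F)=\frac{(p-q)(\hat p-q)}{\hat p}+q(g-F),$$
which is $O(\varepsilon)$ uniformly. Thus, for copositive $C$ with $|C|\le1$,
$$-\int Cp\le O(\varepsilon)+(1+\|F\|_\infty)\|q-P_0\|-\int C(1+F)\,dP_0.$$
Corollary 1 and Proposition 1(c) now give a constant $c>0$ such that
$$\|q-P_0\|+\varepsilon K\int\psi\,dP_0\ \ge\ c\,\Delta(p)-\varepsilon\qquad\text{for all }(q,P_0)\in\mathcal S\times\mathcal N. \tag{10}$$

The set $\mathcal S$ is convex, and it is compact by the Arzelà–Ascoli theorem. Write $\|q-P_0\|$ as the supremum of $\int uq-\int u\,dP_0$ over symmetric continuous $u$ with $|u|\le1$. By (10) and the minimax theorem, a single such $u$ satisfies
$$\int uq-m_*\ge c\,\Delta(p)-2\varepsilon\quad\text{for all }q\in\mathcal S,\qquad\text{where }m_*=\max_{P_0\in\mathcal N}\int(u-\varepsilon K\psi)\,dP_0.$$

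We have $m_*\le1$. Taking $P_0$ uniform gives $m_*\ge-1-4^d\varepsilon\ge-2$ for large $n$. Hence
$$C^*=(m_*-u+\varepsilon K\psi)/3$$
belongs to $\mathcal C$; it is copositive by the definition of $m_*$. Since $K\int\psi q\le4^dL$,
$$\max_{q\in\mathcal S}\int C^*q\le-\frac c3\Delta(p)+O(\varepsilon).$$
By the choice of $\hat C$ and because $p\in\mathcal S$,
$$\int\hat Cp\le-\frac c3\Delta(p)+O(\varepsilon). \tag{11}$$

### B.3 Proof of (a)

Condition on the first two subsamples. The definition of $\mathcal C$ gives
$$\int\hat C^2p\le2+2\varepsilon^2K^2\int\psi p\lesssim1+\varepsilon^2K.$$
Therefore $\gamma\int\hat C^2p\lesssim\varepsilon$.

Since $|\hat C+\gamma\hat C^2|\le\frac32|\hat C|$, the average in Step 4 has variance
$$\lesssim\frac{1+\varepsilon^2K}n\lesssim\varepsilon^2(K^{-1}+\varepsilon^2)=o(\varepsilon^2).$$
It is thus within $\varepsilon$ of its mean with probability tending to one. Finally,
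$$\frac{\log(2/\alpha)}{m\gamma}\lesssim\varepsilon\,(K^{-1}+\varepsilon^2)\log(2/\alpha)=o(\varepsilon). \tag{12}$$
Combining these bounds with (9) and (11) proves (a).

### B.4 Proof of (b) and (c)

We return to general $p\in\mathcal F(s,L)$ and put $g=\Pi p^-$. The kernel $w/2$ represents the orthogonal projection onto the antisymmetric functions in $\mathcal V\otimes\mathcal V$, a space of dimension $O(K^2)$. Since $p\le L$,
$$\mathrm E\,w(z,Z_2)=2g(z),\qquad\mathrm E\,w(Z_1,Z_2)=2\|g\|_2^2,\qquad\mathrm E\,w(Z_1,Z_2)^2\lesssim K^2.$$
The variance formula for U-statistics gives
$$\mathrm ET=n(n-1)\|g\|_2^2,\qquad\mathrm{Var}\,T\lesssim n^3\|g\|_2^2+n^2K^2,\qquad\mathrm EV_T\lesssim n^2K^2.$$

If $\|g\|_2^2\ge BK/n$ with $B\ge1$, then $\mathrm{Var}\,T$ and $\mathrm EV_T$ are both $\lesssim(\mathrm ET)^2/B$. For a large constant $B$, Chebyshev's and Markov's inequalities give
$$T>\mathrm ET/2>\sqrt{2V_T/\alpha}$$
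with probability at least $1-\beta$. By (8), $\|g\|_2\ge\|p^-\|_1-O(\varepsilon)$, and $K/n\le2^d\varepsilon^2$. This proves (b) for large $c_3$.

Increase $c_3$ so that $c_1c_3>c_2$. Since $\Delta(p)\le\|p^-\|_1+\Delta(p^+)$, part (c) follows from (a) and (b). ∎

## Appendix C. Proofs of the lower bounds

**Proof of Theorem 4.** Part (a) uses a smooth version of the rank-one construction of Bădescu and O'Donnell (2019). Take nonzero smooth functions $\chi_1,\chi_2$, bounded by one, with integral zero and disjoint compact supports in $(0,1)^d$. Let $x_j$ be the lower corner of $I_j$. For $\sigma\in\{\pm1\}^K$ and $t\in\{1,2\}$, put
$$f_{\sigma,t}(x)=\sum_j\sigma_j\,\chi_t\Big(\frac{x-x_j}h\Big),\qquad p_{\sigma,t}=1-\kappa h^s\,f_{\sigma,1}\otimes f_{\sigma,t}.$$
The derivatives of order $i\le\ell+1$ of the perturbation are $O(\kappa h^{s-i})$. Hence $p_{\sigma,t}\in\mathcal F(s,L)$ for a small constant $\kappa>0$.

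The density $p_{\sigma,1}$ is symmetric. The copositive kernel $f_{\sigma,1}\otimes f_{\sigma,1}$ gives
$$\Delta(p_{\sigma,1})\ge\kappa h^s\|\chi_1\|_2^4.$$
Disjointness of the supports gives $\|p_{\sigma,2}^-\|_1=\kappa h^s\|\chi_1\|_1\|\chi_2\|_1$.

Fix $t$ and let $\sigma,\sigma'$ be independent and uniform. Let $\Lambda$ be the likelihood ratio of the mixture of the $p_{\sigma,t}^{\otimes n}$ to the uniform law. Since $nh^{2s}\le K$, its second moment under the uniform law satisfies
$$\mathrm E\Lambda^2\le\mathrm E\Big\{1+\kappa^2h^{2s}\Big(\frac1K\sum_j\sigma_j\sigma_j'\Big)^2\Big\}^n\le\mathrm E\exp\Big\{\frac{\kappa^2}K\Big(\sum_j\sigma_j\Big)^2\Big\}\le(1-2\kappa^2)^{-1/2}.$$
The average power of a level-$\alpha$ test is at most $\alpha+(\mathrm E\Lambda^2-1)^{1/2}$. This is below $1-\beta$ for small $\kappa$. ∎

**Proof of Proposition 2.** Let $\eta$ be the stated rate, $h_1=\eta^{1/(s+d)}$ and $h_2=\eta^{1/s}$. In one half of $\mathcal X$, place disjointly supported translates $a_1,\dots,a_{J_1}$ of $\chi_1(\cdot/h_1)$. In the other half, place disjointly supported translates $b_1,\dots,b_{J_2}$ of $\chi_1(\cdot/h_2)$. We can take $J_t\asymp h_t^{-d}$ with $J_t\le h_t^{-d}$. For $\sigma\in\{\pm1\}^{J_1\times J_2}$, define
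$$g_l=\kappa\Big\{h_1^{s/2}a_l+\sqrt{\eta/J_1}\sum_j\sigma_{lj}b_j\Big\},\qquad p_\sigma=1+\sum_lg_l\otimes g_l.$$

Since $\eta J_1\le h_1^s\le1$, we have $\sum_l|g_l|\le\kappa$. For $\kappa\le1$, the function $1+\sum_l\zeta_lg_l$ is therefore a density for every sign vector $\zeta$. Averaging its tensor square over $\zeta$ shows that $p_\sigma\in\mathcal N$.

The function $p_\sigma-1$ has one part of height $O(\kappa^2h_1^s)$ at scale $h_1$. The remainder has height $O(\kappa^2h_2^s)$ at scales at least $h_2$. As in the previous proof, $p_\sigma\in\mathcal F(s,L)$ for a small constant $\kappa$.

On the support of $a_l\otimes b_j$, the density depends only on $\sigma_{lj}$. Flipping this sign changes it there by order $\eta/(J_1J_2)$ in $L^1$. The total squared $L^2$ change is $\lesssim\eta^2/(J_1J_2)\asymp1/n$. Neighbouring $n$-sample laws thus have bounded Kullback–Leibler divergence. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator misidentifies a constant fraction of the $J_1J_2$ signs on average. Its worst-case expected $L^1$ error is therefore at least a constant multiple of $\eta$. ∎
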